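# Rate Optimal High-dimensional Regression with Missing Covariates: Between Known and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** With missing covariates, the accuracy of sparse linear regression depends on how much is known about the design covariance. For an $s$-sparse vector in $\mathbb R^p$ and entries observed with probability $\rho$, Wang, Wang, Balakrishnan and Singh obtained squared errors of order $s\log p/(n\rho)$ for a known covariance and $s\log p/(n\rho^2)$ for an unknown one. We determine the minimax rate on a scale of models between these two cases. Let $M$ bound the norm of the signal and let $\sigma$ be the noise level. If the unknown covariance has at most $b$ nonzero entries per row, in unknown positions, the rate is the minimum of $M^2$ and

$$
\frac{(\sigma+M)^2\,s\log(ep/s)}{n\rho}+\frac{M^2}{n\rho^2}\left\{\min(b,s)\log\frac{ep}{s}+b^2\log\Big(1+\frac{s\log(ep/s)}{b^2}\Big)\right\}.
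$$

The upper bound holds at every sample size, needs four moments of the design, and is attained in polynomial time. The lower bound holds for Gaussian designs when $M\le\sigma$, and at every noise level when $\rho\le1/2$ and $s\gtrsim\log n$. Thus a sparse covariance can remove the extra factor $1/\rho$ entirely, but it stops helping once $b$ is about $\sqrt s$. Under sample size conditions, the same rate holds for sparse precision matrices. Finally, for unrestricted covariances and $M\le\sigma$, we find the sparse minimax rate when entries go missing completely at random with arbitrary unequal probabilities and arbitrary dependence.

## 1 Introduction

In sparse regression with complete data and a well-conditioned design, knowing the covariance of the covariates does not change the rate of estimation. Wang, Wang, Balakrishnan and Singh [18] found that missing entries change this. A covariate is seen together with the response with probability $\rho$, but two covariates are seen together only with probability $\rho^2$. Correcting for correlation among the covariates can therefore be the hardest part of the problem.

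Their main theorem treats two extremes: the covariance is known exactly, or only its eigenvalues are controlled. Many designs lie in between. A covariate may be related to only a few others, although we do not know which. Indeed, [18] assumes a sparse precision matrix for its confidence intervals, but its estimator of the regression vector does not use this structure. We ask how much of the cost of an unknown covariance remains in such models. We also ask how that cost depends on the whole missingness mechanism, beyond its smallest observation probability.

### 1.1 Preliminaries

We consider $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ with

$$
Y=\langle X,\beta^*\rangle+\varepsilon,\qquad \Sigma=\mathbb E[XX^\top],\qquad \|\beta^*\|_0\le s,\qquad \|\beta^*\|_2\le M .
$$

The response has index $0$. Each copy has its own independent mask $R\in\{0,1\}^{p+1}$, and we observe $R$ and the variables with $R_j=1$. As in [18], the probabilities $\rho_{jk}=\mathbb P(R_j=R_k=1)$ are known. Until Section 4, the response is always observed and the covariates are observed independently, each with probability at least $\rho$.

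Let $M>0$, let $\sigma\ge0$ be the noise level, and let $b\ge2$ bound the number of nonzero entries in a row of $\Sigma$ or of $\Sigma^{-1}$. Throughout,

$$
\ell=\log(ep/s),\qquad L=s\ell,\qquad \tau=\sigma+M,\qquad N=n\rho^2,
$$

$$
\Gamma=\min(b,s)\,\ell+b^2\log\Big(1+\frac{L}{b^2}\Big),\qquad \mathcal E=\frac{\tau^2L}{n\rho}+\frac{M^2\Gamma}{N}.
$$

We always have $\Gamma\le2L$. If $b\ge\min(s,\sqrt L)$, then also $\Gamma\ge L\log2$.

### 1.2 Related work

Loh and Wainwright [14] analysed a corrected Lasso whose squared error scales as $\rho^{-4}$, and gave lower bounds for the identity covariance in [15]. Theorem 1 of [18] improves the bound for an unknown covariance to

$$
O_{\mathbb P}\Big(\frac{\sigma^2s\log p}{n\rho}+\frac{M^2s\log p}{n\rho^2}\Big).\tag{1}
$$

It assumes a sub-Gaussian design, Gaussian noise, $n\rho^3\gg s\log(p/\rho)$ and $n\rho^4\gg\log p$. For a known covariance, $\rho^2$ in (1) becomes $\rho$.

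The closest later work is by Risebrow and Berrett [17]. They settle a conjecture of [18] by showing that (1) is minimax over unrestricted covariances when $M\lesssim\sigma$ and $1<s^2\lesssim p$. They also treat unlabelled data, non-sparse regression, and patterns with a bounded number of blocks. Chandrasekher, El Alaoui and Montanari [8] give upper bounds for imputation, including for Gaussian designs with a sparse precision matrix. To our knowledge, the minimax dependence on $b$ and $\rho$ has not been determined before.

Our proofs use several existing ideas.

- For upper bounds, we use Catoni's exponential moment argument [6], truncation for heavy-tailed regression [10, 13], and thresholded gradient steps on growing batches [16]. We also use covariance thresholding [1], CLIME [2], de-biasing of precision matrices [12], and sample splitting between selection and estimation [4].
- The form $b^2\log(1+L/b^2)$ is familiar from estimating the sum of a sparse vector [9]. Sparse estimation with unequal variances is studied in the sequence model by [7].
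- For lower bounds, the idea of perturbing $\Sigma$ while fixing the covariance between $X$ and $Y$ comes from [18], and [17] extended the resulting bound to the whole vector. Mixing over one row of a bounded-degree graph at a time is due to Cai and Zhou [5]; see [3] for precision matrices.

### 1.3 Outline

Section 2 gives an estimator with risk of order $\min\{M^2,\mathcal E\}$ (Theorem 1) and the matching lower bound (Theorem 2). Section 3 treats sparse precision matrices (Theorem 3). Section 4 treats general missingness mechanisms (Theorem 4). Section 5 lists what remains open. The proofs are in Section 6, with technical lemmas proved in the Appendix.

### 1.4 Notation

Write $[p]=\{1,\dots,p\}$ and $J_0=\operatorname{supp}(\beta^*)$. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. The Euclidean and spectral norms are both written $\|\cdot\|$. For a matrix $F$, $|F|$ is its entrywise absolute value and $\|F\|_{\rm row}$ is its largest absolute row sum. For symmetric $F$ we have $\|F\|\le\|F\|_{\rm row}$.

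Soft thresholding at $\lambda$ is the map $y\mapsto\operatorname{sign}(y)(|y|-\lambda)_+$, and $\Pi$ is the projection onto $\{\|\beta\|\le M\}$. The constants $c,C>0$ may change from line to line. In upper bounds they depend only on the constant $\kappa$ of Section 2.2. In lower bounds they are universal.

## 2 Rate-optimal estimation

### 2.1 The screened gradient estimator

From one observation, form the vector $U$ and matrix $W$ with entries

$$
U_j=\frac{R_0R_jX_jY}{\rho_{0j}},\qquad W_{jk}=\frac{R_jR_kX_jX_k}{\rho_{jk}} .
$$

They are unbiased for $\gamma=\Sigma\beta^*$ and for $\Sigma$. For a statistic $\psi$ with values $\psi_1,\dots,\psi_m$ on a batch, and for $V>0$ and $x\ge1$, define the clipped mean

$$
\mathrm{CM}(\psi;V,x)=\sum_{i=1}^m\operatorname{sign}(\psi_i)\min\big\{|\psi_i|/m,\ \sqrt{V/x}\big\}.
$$

Let $T=\lfloor\sqrt n/2\rfloor$. For each $t=1,\dots,T$, reserve two fresh batches of size $n_t=\lfloor n/(4(T-t+1)^2)\rfloor$. These use at most $n$ observations in total. Start at $\beta^0=0$. Given $\beta=\beta^{t-1}$, proceed as follows.

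1. **Screen.** If $b\ge\min(s,\sqrt L)$, set $S_j=[p]$ for all $j$. Otherwise put $\Lambda=\log(eL/b^2)$ and $V=\kappa^2/(n_t\rho^2)$, and use the first batch to set
$$
S_j=\big\{k:\ |\mathrm{CM}(W_{jk};V,\Lambda)|>4\sqrt{V\Lambda}\big\}.
$$

2. **Estimate the gradient.** On the second batch, compute
$$
\widehat g_j=\mathrm{CM}\big(U_j-(W\beta_{S_j})_j;\,V_j,\ell\big),\qquad V_j=\frac{2\kappa^2}{n_t}\Big(\frac{\tau^2}{\rho_{0j}}+\sum_{k\in S_j}\frac{\beta_k^2}{\rho_{jk}}\Big).
$$

3. **Update.** Soft threshold each $\beta_j+\widehat g_j/\kappa$ at $4\sqrt{V_j\ell}/\kappa$, and apply $\Pi$ to obtain $\beta^t$.

The output is $\widehat\beta=\beta^T$. It takes $O(np^2)$ operations.

The level $\Lambda$ can be far below $\log p$, so screening does not recover the support of $\Sigma$. It only reduces the variance of $\widehat g_j$. The threshold in step 3 adjusts to whichever false positives survive in row $j$.

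### 2.2 Assumptions

Fix $\kappa\ge3$.

- **(A1) Design.** $\Sigma\succeq\kappa^{-1}I$, and $\mathbb E\langle X,u\rangle^4\le\kappa^2\|u\|^4$ for all $u$. In particular $\Sigma\preceq\kappa I$.
- **(A2) Noise.** $\mathbb E[X\varepsilon]=0$, and $\mathbb E[\langle X,u\rangle^2\varepsilon^2]\le\kappa^2\sigma^2\|u\|^2$ for all $u$.
- **(A3) Missingness.** $R_0=1$, and $R_1,\dots,R_p$ are independent with $\rho_j=\mathbb P(R_j=1)\ge\rho>0$.
- **(A4) Signal.** $\|\beta^*\|_0\le s\le p$ and $\|\beta^*\|\le M$.

The assumptions of Theorem 1 of [18] imply these. We consider two kinds of structure, both with unknown support.

- **(A5) Sparse covariance.** Each row of $\Sigma$ has at most $b$ nonzero entries.
- **(A5′) Sparse precision.** Each row of $\Omega=\Sigma^{-1}$ has at most $b$ nonzero entries, and $\|\Omega\|_{\rm row}\le\kappa$.

For $b=p$, (A5) is no restriction. Condition (A5′) is the one used for inference in [18].

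A *Gaussian model* is one with $X\sim N(0,\Sigma)$ and independent $\varepsilon\sim N(0,\sigma^2)$ that satisfies (A1), (A2) and (A4).

### 2.3 Rates of convergence and minimax lower bounds

**Theorem 1.** *Under (A1)–(A5), for every $n\ge1$,*

$$
\mathbb E\|\widehat\beta-\beta^*\|^2\le C\min\{M^2,\mathcal E\}.
$$

**Remarks.**

1. Taking $b=p$ gives (1) in expectation, with $\log(ep/s)$ in place of $\log p$. Neither sub-Gaussian tails nor a sample size condition is needed.

2. In general $\Gamma$ replaces $s\log p$ in the second term of (1), so the total bound can improve on (1) by a factor of order $1/\rho$. Three regimes are shown below, where $c_0>0$ is fixed.

| Row sparsity | Order of $\Gamma$ |
|---|---|
| $b$ bounded | $\log p$ |
| $b^2\le s\,p^{-c_0}$ | $b^2\log p$ |
| $b\ge\min(s,\sqrt L)$ | $s\log(ep/s)$ |

3. Not knowing $b$ costs at most a logarithm. Run the method once without screening, and once with screening at $\Lambda=\log(eL)$. Project the second estimate onto a ball centred at the first, whose squared radius is the risk bound of the first divided by $\eta$. By (3) below and Markov's inequality, with probability at least $1-2\eta$ the squared error is at most $C\mathcal E/\eta$, with $\Gamma$ replaced by $\min\{L,\ b\ell+b^2\log(eL)\}$.

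The next result shows that every term of $\mathcal E$ is necessary, including the logarithms.

**Theorem 2.** *Let $4\le s\le p$ and $b\ge2$, and let (A3) hold with all $\rho_j=\rho$. Suppose that either*

- *$M\le\sigma$, or*
- *$\rho\le1/2$ and $s\ge50\log(en)$.*

*Then for every estimator $\widehat\beta$ there is a Gaussian model satisfying (A5) under which*

$$
\mathbb P\big(\|\widehat\beta-\beta^*\|^2\ge c\min\{M^2,\mathcal E\}\big)\ge1/14 .
$$

*If also $n\rho^3\ge s+\ell$, the same holds with (A5) replaced by (A5′) and $\|\Sigma\|_{\rm row}\le\kappa$.*

**Remarks.**

1. In both regimes, the minimax risk under (A5) has order $\min\{M^2,\mathcal E\}$. By monotonicity in $M$, any fixed bound on $M/\sigma$ can replace $M\le\sigma$, at the cost of a constant.

2. Let $M\asymp\sigma$ and $\rho\to0$. Then $\mathcal E$ has the order of the known-covariance rate $\tau^2L/(n\rho)$ exactly when
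$$
b\lesssim\min\Big\{\rho s,\ \sqrt{\rho L/\log(1/\rho)}\Big\}.
$$

3. One might expect the structure to help whenever $b\ll s$. In fact, $\sqrt L$ nonzero entries per row already make the problem as hard as an unrestricted covariance does. Many correlations, each too small to locate, add up to a large shift in one coefficient.

## 3 Sparse precision matrices

Under (A5′) the matrix $\Sigma$ can be dense. We instead use $\beta^*=\Omega\gamma$ and screen the error of a preliminary estimate of $\Omega$. If $b\ge\min(s,\sqrt L)$, Theorem 1 with unrestricted $\Sigma$ already gives the rate $\mathcal E$. So assume $b<\min(s,\sqrt L)$.

### 3.1 The screened one-step estimator

Split the sample into four batches of size $m=\lfloor n/4\rfloor$.

**Batch 1.** Put $V_0=\kappa^2/(m\rho^2)$, $x_0=2\log(ep)$ and $\epsilon=4\sqrt{V_0x_0}$. Let $\widehat\Sigma_{jk}=\mathrm{CM}(W_{jk};V_0,x_0)$. As in CLIME, find for each $j$ a vector $w_j$ with

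$$
\|w_j\|_1\le\kappa,\qquad\|\widehat\Sigma w_j-e_j\|_\infty\le\kappa\epsilon .
$$

Average the matrix $(w_1,\dots,w_p)$ with its transpose and soft threshold the entries at $2\kappa^2\epsilon$. Call the result $\widehat\Omega$, with columns $\widehat\omega_j$. If some $w_j$ does not exist or $\widehat\Omega$ is singular, output zero.

For vectors $v_1,\dots,v_p$ and a fresh batch, define $\mathsf T(v_1,\dots,v_p)$ as follows. Compute

$$
e_j^\top v_j+\mathrm{CM}\big(\widehat\omega_j^\top U-\widehat\omega_j^\top Wv_j;\,V_j,\ell\big),\qquad V_j=\frac{8\kappa^4}{m}\Big(\frac{\tau^2}{\rho}+\frac{12\|v_j\|^2}{\rho^2}\Big).
$$

Soft threshold the $j$th value at $4\sqrt{V_j\ell}$, and apply $\Pi$.

**Batch 2.** Compute $\bar\beta=\mathsf T(0,\dots,0)$ and $z=\widehat\Omega^{-1}\bar\beta$.

**Batch 3.** With $V=192\kappa^6/(m\rho^2)$ and $\Lambda=\log(eL/b^2)$, set

$$
S_j=\big\{k:\ |\widehat\Omega_{jk}-\mathrm{CM}(\widehat\omega_j^\top W\widehat\omega_k;V,\Lambda)|>4\sqrt{V\Lambda}\big\}.
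$$

**Batch 4.** Output $\widetilde\beta=\mathsf T(\widehat\Omega z_{S_1},\dots,\widehat\Omega z_{S_p})$.

### 3.2 Rates of convergence

**Theorem 3.** *Assume (A1)–(A4), (A5′) and $b<\min(s,\sqrt L)$. For $\eta\in(0,1)$, each bound below holds with probability at least $1-\eta-(5p)^{-2}$.*

*(a) If $N\ge Cb^2\log(ep)$, then*

$$
\|\bar\beta-\beta^*\|^2\le\frac C\eta\Big(\frac{\tau^2L}{n\rho}+\frac{M^2b^2\log(ep)}{N}\Big).
$$

*(b) If $N\ge Cb^3\log^2(ep)$, or if $\|\Sigma\|_{\rm row}\le\kappa$ and $N\ge Cb^2\log^2(ep)$, then*

$$
\|\widetilde\beta-\beta^*\|^2\le\frac C\eta\min\{M^2,\mathcal E\}.
$$

**Remarks.**

1. Part (b) matches Theorem 2. So the rate (1) can be improved on the class for which [18] builds confidence intervals.

2. Part (a) is already sharp when $b^2\le s\,p^{-c_0}$. The last two batches give the correct logarithm for every $b$.

## 4 General missingness mechanisms

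We now leave $\Sigma$ unrestricted and weaken (A3).

- **(A3′)** The mask has an arbitrary law on $\{0,1\}^{p+1}$ with all $\rho_{jk}>0$.

For $u\in[0,\infty)^p$ with ordered entries $u_{(1)}\ge\dots\ge u_{(p)}$, define

$$
\Psi_s(u)=\max_{s\le r\le p}\frac{s\log(er/s)}{r}\sum_{i\le r}u_{(i)} .
$$

This is a maximum of linear functions with nonnegative coefficients, so it is monotone, homogeneous and subadditive. Also $\Psi_s(1,\dots,1)=L$ and $\Psi_s(e_k)=1$. Put

$$
A=\frac1n\Psi_s\big((1/\rho_{0j})_{j\in[p]}\big),\qquad B=\frac1n\max_{k\in[p]}\Psi_s\big((1/\rho_{jk})_{j\in[p]}\big).
$$

Run the estimator of Section 2.1 without screening. In steps 2 and 3, replace $\ell$ by $x_j=\log(e\max\{1,r_j/s\})$, where $r_j$ is the rank of $V_j$ in decreasing order, with ties broken by index. If $\Sigma$ is known, omit the sum from $V_j$ and use $\widehat g_j=\mathrm{CM}(U_j;V_j,x_j)-(\Sigma\beta)_j$.

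**Theorem 4.** *Under (A1), (A2), (A3′) and (A4), for every $n\ge1$ this estimator satisfies*

$$
\mathbb E\|\widehat\beta-\beta^*\|^2\le C\min\{M^2,\ \tau^2A+M^2B\}.
$$

*Conversely, let $s\ge2$ and $M\le\sigma$. For each law in (A3′) and each estimator, there is a Gaussian model under which the squared error is at least $c\min\{M^2,\tau^2A+M^2B\}$ with probability at least $1/7$. If $\Sigma$ is known, both statements hold without the term $M^2B$, the lower bound with $\Sigma=I$.*

**Remarks.**

1. Under (A3) with $\rho_1\le\dots\le\rho_p$, we have $B=\Psi_s(1,1/\rho_2,\dots,1/\rho_p)/(n\rho_1)$. Suppose one covariate has rate $\rho\le1/2$ and all others have rate $1/2$. Then $A\asymp(L+1/\rho)/n$ and $B\asymp L/(n\rho)$, which improves both terms of (1).

2. For random patterns, the theorem extends the sparse rates of [17]. It needs no bound on the number of blocks and no comparability among the observation probabilities.

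## 5 Discussion

The extra cost of an unknown covariance is $M^2\Gamma/(n\rho^2)$. Up to logarithms, it grows quadratically in the row sparsity $b$ until $b$ reaches $\sqrt s$, and is constant after that.

Several cases remain open. Our lower bounds do not cover $M\gg\sigma$ with $s\ll\log n$ or with $\rho$ near one, where nearly complete observations can give faster rates. Under (A5′) we do not know whether the sample size conditions are necessary. The estimators use $M$, $\sigma$, $\kappa$ and the sparsity levels, and we have not optimised the dependence on $\kappa$. Finally, we do not have a sharp rate that combines a sparse covariance with a general missingness mechanism.

## 6 Proofs

### 6.1 Additional notation

Write $\operatorname{rms}(Z)=(\mathbb E\|Z\|^2)^{1/2}$. Call a random variable $\widehat\mu$ *$(V,x)$-accurate for $\mu$* if

$$
\mathbb P\big(|\widehat\mu-\mu|>4\sqrt{Vx}\big)\le2e^{-2x},\qquad \mathbb E\big(|\widehat\mu-\mu|-4\sqrt{Vx}\big)_+^2\le2Ve^{-2x}.
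$$

### 6.2 Proof of Theorem 1

The first three lemmas are proved in the Appendix.

**Lemma 1.** *Assume (A1), (A2) and (A4). Under (A3′),*

$$
\mathbb EU_j^2\le\frac{\kappa^2\tau^2}{\rho_{0j}},\qquad \mathbb E(Wv)_j^2\le\kappa^2\sum_k\frac{v_k^2}{\rho_{jk}} .
$$

*Under (A3), also*

$$
\mathbb E(u^\top U)^2\le\frac{\kappa^2\tau^2\|u\|^2}{\rho},\qquad \mathbb E(u^\top Wv)^2\le\frac{12\kappa^2\|u\|^2\|v\|^2}{\rho^2}.
$$

**Lemma 2.** *On a batch of size $m$, suppose $\mathbb E\psi^2\le mV$ and $x\ge1$. Then $\mathrm{CM}(\psi;V,x)$ is $(V,x)$-accurate for every $\mu$ with $|\mu-\mathbb E\psi|\le\sqrt V$.*

**Lemma 3.** *Let $h$ be a fixed vector, and let each $\widehat\mu_j$ be $(V_j,x_j)$-accurate for $\beta_j^*+h_j$. Obtain $\beta^+$ by soft thresholding $\widehat\mu_j$ at $4\sqrt{V_jx_j}$ and applying $\Pi$. Then*

$$
\operatorname{rms}(\beta^+-\beta^*)\le\|h\|+9\Big(\sum_jc_jV_j\Big)^{1/2},\qquad c_j=x_j\mathbf 1\{j\in J_0\}+e^{-2x_j}.
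$$

When all $x_j=\ell$, we have $\max_jc_j\le2\ell$ and $\sum_jc_j\le2L$. The next lemma uses these weights. Like Lemma 3, it needs no independence between coordinates.

**Lemma 4.** *Let $F$ have at most $b$ nonzero entries in each row and column. Let $\widehat F_{jk}$ be $(V,\Lambda)$-accurate for $F_{jk}$, with $\Lambda\ge1$, and put $S_j=\{k:|\widehat F_{jk}|>4\sqrt{V\Lambda}\}$. For a fixed vector $z$, let $\delta_j=\sum_{k\notin S_j}F_{jk}z_k$. Then*

$$
\mathbb E\|\delta\|^2\le81b^2V\Lambda\|z\|^2,\qquad \mathbb E\sum_jc_j\|z_{S_j}\|^2\le(2b\ell+4Le^{-2\Lambda})\|z\|^2 .
$$

*Proof.* If $k\notin S_j$, then $|F_{jk}|\le8\sqrt{V\Lambda}+(|\widehat F_{jk}-F_{jk}|-4\sqrt{V\Lambda})_+$. Hence $\mathbb E[F_{jk}^2\mathbf 1\{k\notin S_j\}]\le81V\Lambda$. Cauchy–Schwarz within each row, followed by the column sparsity, gives

$$
\mathbb E\|\delta\|^2\le b\sum_{(j,k):F_{jk}\ne0}81V\Lambda z_k^2\le81b^2V\Lambda\|z\|^2 .
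$$

A zero entry is selected with probability at most $2e^{-2\Lambda}$, so

$$
\mathbb E\|z_{S_j}\|^2\le\sum_{k:F_{jk}\neq0}z_k^2+2e^{-2\Lambda}\|z\|^2 .
$$

Multiply by $c_j$ and sum over $j$. ∎

We now prove the theorem. Let $\Delta_t=\operatorname{rms}(\beta^t-\beta^*)$ and $q=1-\kappa^{-2}$, so that $\|I-\Sigma/\kappa\|\le q$. Condition on $\beta=\beta^{t-1}$ and on the first batch of round $t$. By Lemmas 1 and 2, $\beta_j+\widehat g_j/\kappa$ is $(V_j/\kappa^2,\ell)$-accurate for the $j$th coordinate of

$$
\beta^*+(I-\Sigma/\kappa)(\beta-\beta^*)+\delta/\kappa,\qquad \delta_j=\sum_{k\notin S_j}\Sigma_{jk}\beta_k .
$$

Lemma 3 and Minkowski's inequality give

$$
\Delta_t\le q\Delta_{t-1}+\kappa^{-1}\operatorname{rms}(\delta)+9\kappa^{-1}\Big(\mathbb E\sum_jc_jV_j\Big)^{1/2}.\tag{2}
$$

Suppose that screening is used, at any level $\Lambda\ge1$. The screening batch is independent of $\beta$, and $\|\beta\|\le M$. Apply Lemma 4 given $\beta$, with $F=\Sigma$ and $z=\beta$. Since $\rho_{0j}\ge\rho$ and $\rho_{jk}\ge\rho^2$,

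$$
\mathbb E\|\delta\|^2+\mathbb E\sum_jc_jV_j\le\frac C{n_t}\Big\{\frac{\tau^2L}{\rho}+\frac{M^2}{\rho^2}\big(b\ell+b^2\Lambda+Le^{-2\Lambda}\big)\Big\}.\tag{3}
$$

For $b<\min(s,\sqrt L)$ and $\Lambda=\log(eL/b^2)$, we have $Le^{-2\Lambda}\le b^2$ and $1\le\Lambda\le3\log(1+L/b^2)$. So (3) is at most $Cn\mathcal E/n_t$.

Without screening, $\delta=0$ and $\sum_jc_jV_j\le CL(\tau^2/\rho+M^2/\rho^2)/n_t$. For $b\ge\min(s,\sqrt L)$ this is again at most $Cn\mathcal E/n_t$.

Since $n/n_t\le8(T-t+1)^2$, iterating (2) yields

$$
\Delta_T\le q^TM+C\sqrt{\mathcal E}\sum_{i\ge1}iq^{i-1}\le C\sqrt{\mathcal E}.\tag{4}
$$

Here we used $q^{2T}\le C/n$ and $M^2/n\le\mathcal E$. The projection also gives $\Delta_T\le2M$. ∎

### 6.3 Proof of Theorem 2

We use two standard tools, proved in the Appendix.

**Lemma 5.** *Consider two centred Gaussian laws on $\mathbb R^{p+1}$ with covariances $\mathsf C,\mathsf C'\succeq I/2$. For $n$ masked observations, their Kullback–Leibler divergence is at most $n\sum_{j,k=0}^p\rho_{jk}(\mathsf C_{jk}-\mathsf C'_{jk})^2$.*

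**Lemma 6.** *Let $G_1,\dots,G_t\subseteq[p]$ be disjoint. Let the labels $(j_i,\omega_i)$ be independent and uniform on $G_i\times\{\pm1\}$, and put $\theta=\sum_i\omega_ia_ie_{j_i}$ for fixed nonzero numbers $a_i$. Consider a prior under which $\|\beta^*-\beta^\circ-\theta\|\le\|\theta\|/8$ for a fixed $\beta^\circ$. Suppose that for each $i$, given some side information independent of label $i$, the mutual information between that label and the data is at most $\frac1{10}\log(2|G_i|)$. Then every estimator, randomised or not, has $\|\widehat\beta-\beta^*\|\ge\|\theta\|/8$ with probability at least $1/7$.*

In Steps 1–4 we assume $M\le\sigma$ and prove the theorem with probability $1/7$. The first construction in Section 6.5, which does not rely on this proof, gives the lower bound $c\min\{M^2,\sigma^2L/(n\rho)\}$ with $\Sigma=I$. It remains to obtain $cM^2\min\{1,\Gamma/N\}$.

**Step 1: the prior.** Put

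$$
t=\lfloor(s-1)/3\rfloor\ge s/6,\qquad m=2t-1,\qquad d=\min(t,b-1),\qquad a^2=\frac{\alpha}{d^2}\min\Big\{1,\frac\Gamma N\Big\},
$$

where $\alpha>0$ is a small universal constant. Let $S=\{3,\dots,m+2\}$. Since $m+2+t\le s$, the indices above $m+2$ contain $t$ disjoint groups $G_i$ of size $g=\lfloor p/s\rfloor$. Note that $\ell\le3\log(2g)$.

Draw labels $(j_i,\omega_i)$ as in Lemma 6. Independently, draw $(J_1,\dots,J_t)$ uniformly among the tuples of $d$-subsets of $S$ in which no element is used more than $d$ times. Any $t-1$ of the sets use at most $t-1$ elements $d$ times, so at least $t\ge d$ elements remain available. Hence such tuples exist. Moreover, given the other sets, $J_i$ is a uniform $d$-subset of an available set of size at least $t$.

Define

$$
D=a\sum_{i=1}^t\omega_i\big(e_{j_i}\mathbf 1_{J_i}^\top+\mathbf 1_{J_i}e_{j_i}^\top\big),\qquad \nu=\frac M{16},\qquad \bar\gamma=\frac{\nu\mathbf 1_S}{\sqrt m},
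$$

$$
\gamma=\nu(e_1+e_2)+\bar\gamma,\qquad\theta=-D\bar\gamma=-\frac{\nu ad}{\sqrt m}\sum_i\omega_ie_{j_i}.
$$

Each row of $D$ has at most $d$ nonzero entries, and $\|D\|_{\rm row}\le ad\le\sqrt\alpha$. Also $\bar\gamma^\top D\bar\gamma=0$, and

$$
\tfrac12\nu^2(ad)^2\le\|\theta\|^2\le\nu^2(ad)^2 .\tag{5}
$$

For (A5′), set $\Sigma=(I-D)^{-1}$. For (A5), set

$$
\Sigma=I+D+r(e_1e_2^\top+e_2e_1^\top),\qquad r=\frac{\varphi}{2-\varphi},
$$

where

$$
\varphi=\nu^{-2}\bar\gamma^\top(I+D)^{-1}\bar\gamma-1=\nu^{-2}\theta^\top(I+D)^{-1}\theta\in[0,\,2\|\theta\|^2/\nu^2].
$$

In both cases take the Gaussian model with $\beta^*=\Sigma^{-1}\gamma$.

We have $\gamma^\top\Sigma^{-1}\gamma=3\nu^2$ in both cases. For (A5) this follows from $2/(1+r)=2-\varphi$. Thus $\mathbb E[XY]=\gamma$ and $\mathbb EY^2=\sigma^2+3\nu^2$ are the same throughout the prior.

The vector $\beta^*-\gamma-\theta$ is zero for (A5′). For (A5) it equals

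$$
-\tfrac12\nu\varphi(e_1+e_2)-D(I+D)^{-1}\theta,
$$

whose norm is at most $C\sqrt\alpha\,\|\theta\|\le\|\theta\|/8$. The support of $\beta^*$ lies in $\{1,2\}\cup S\cup\{j_1,\dots,j_t\}$, and $\|\beta^*\|\le M$. Finally $\|\Sigma-I\|_{\rm row}\le C\sqrt\alpha$. So for small $\alpha$ all these models belong to the required class.

**Step 2: a reference model.** Fix $i$, and take as side information the labels and sets of all other groups. Let $D_0$ be $D$ without its $i$th summand. The formulas of Step 1, applied to $D_0$, define a covariance $\Sigma_0$ and a law $P_0$ for the data. Under $P_0$, each $X_j$ with $j\in G_i$ is standard normal and independent of all other variables.

Rescale $Y$ to unit variance, and write the joint covariance of $(Y,X)$ under $P_0$ as $\mathsf C_0=I+K$. Let $w$ equal $\sqrt m$ at the indices $0,1,2$ and $1$ elsewhere. Since $\nu/\sigma\le1/16$,

$$
(|K|w)_0\le\tfrac3{16}w_0,\qquad(|K|w)_k\le(\tfrac1{16}+C\sqrt\alpha)w_k\quad(k\ge1).
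$$

So $|K|w\le w/5$, and Schur's test gives $\|K\|\le1/5$. The same bound holds for every model in the prior.

Put $H=\sum_{k\ge0}|K|^k$. For every index set $O$, the Neumann series gives

$$
\big|(\mathsf C_{0,OO})^{-1}\big|\le H_{OO}\quad\text{entrywise}.\tag{6}
$$

Moreover $Hw\le\frac54w$. So the block $H_*$ of $H$ on $\{3,\dots,p\}$ is symmetric and nonnegative, with row sums at most $5/4$.

**Step 3: reduction to a rank-two perturbation.** Fix the label $(j,\omega)$ of group $i$, and let $P_J$ be the law of the data when $J_i=J$. Put $f=a\mathbf 1_J$ for (A5), and $f=a\Sigma_0\mathbf 1_J$ for (A5′). In both cases $f$ vanishes at the indices $0,1,2,j$, and $|f|\le aH_*\mathbf 1_J$.

Let $Q_J$ be the law of $n$ masked Gaussian observations with covariance $\mathsf C_0+\omega(e_jf^\top+fe_j^\top)$. As $\|f\|\le C\sqrt\alpha$, this matrix is at least $I/2$. We claim that

$$
\mathrm{KL}(P_J\|Q_J)\le C\alpha\ell .\tag{7}
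$$

For (A5), the two covariances differ only through $r$. With $B_0=(I+D_0)^{-1}$, block inversion gives

$$
0\le\varphi(D)-\varphi(D_0)=\frac{(f^\top B_0\bar\gamma)^2}{\nu^2(1-f^\top B_0f)}\le\frac{C(ad)^2}{m}.
$$

The last step uses $|f^\top B_0\bar\gamma|\le\|f\|_1\|B_0\|_{\rm row}\|\bar\gamma\|_\infty$. By Lemma 5, the divergence is at most $CN(ad)^4/m^2\le C\alpha\Gamma/m\le C\alpha\ell$.

For (A5′), put $\chi=a^2\mathbf 1_J^\top\Sigma_0\mathbf 1_J\le2da^2$. Block inversion gives

$$
\Sigma=\Sigma_0+\frac{ff^\top+\omega(e_jf^\top+fe_j^\top)+\chi e_je_j^\top}{1-\chi}.
$$

So the two covariances differ only in the covariate block, by at most $Cda^2$ in Frobenius norm. In that block $\rho_{kl}\le\rho$. Lemma 5 bounds the divergence by

$$
Cn\rho d^2a^4\le\frac{C\alpha^2\Gamma^2}{d^2n\rho^3}.
$$

If $d=t$, then $\Gamma/d\le C\ell$. If $d=b-1$, then $\log(1+y)\le\sqrt y$ gives $\Gamma/d\le C(\ell+\sqrt L)$. In both cases $\Gamma^2/d^2\le C\ell(\ell+s)\le C\ell n\rho^3$, which proves (7).

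**Step 4: mixing over $J$.** Let $J,J'$ be independent copies of $J_i$ given the side information, with vectors $f,f'$. For small symmetric matrices $\Delta,\Delta'$, Gaussian integration gives

$$
\int\frac{dN(0,I+\Delta)\,dN(0,I+\Delta')}{dN(0,I)}=\det(I-\Delta\Delta')^{-1/2}.
$$

Apply this to one observation with observed set $O$, after whitening by $\mathsf C_{0,OO}$. If $j\notin O$, the integral is $1$. If $j\in O$, then $\Delta=\omega(e_j\phi^\top+\phi e_j^\top)$, where $\phi=\mathsf C_{0,OO}^{-1/2}f_O$ is orthogonal to $e_j$, and likewise for $\Delta'$. Hence

$$
\Delta\Delta'=\langle\phi,\phi'\rangle e_je_j^\top+\phi\phi'^\top,
$$

and the integral equals $(1-\langle\phi,\phi'\rangle)^{-1}$. For small $\alpha$ we have $|\langle\phi,\phi'\rangle|\le1/2$. By (6), the integral is therefore at most

$$
1+2\sum_{k,l}\mathbf 1\{j,k\in O\}\,|f_k|H_{kl}|f'_l| .
$$

Only indices $k\notin\{0,j\}$ contribute, and for these $\mathbb P(j,k\in O)=\rho^2$. Averaging over $O$ and taking the $n$th power gives

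$$
\int\frac{dQ_J\,dQ_{J'}}{dP_0}\le\exp\big(2Na^2\,\mathbf 1_J^\top H_*^3\mathbf 1_{J'}\big).
$$

The symmetric matrix $H_*^3$ has row sums below $2$. So $h=\frac12H_*^3\mathbf 1_{J'}$ has entries in $[0,1]$ and sum at most $d$.

Put $y=4Na^2$. A convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement [11, Theorem 4]. Also $e^{yh_k}\le1+h_k(e^y-1)$, and the available set has at least $t$ elements. Thus $\bar Q=\mathbb E_JQ_J$ satisfies

$$
\int\frac{(d\bar Q)^2}{dP_0}\le\Big(1+\frac dt(e^y-1)\Big)^d=\mathbb Ee^{yZ},\qquad Z\sim\mathrm{Bin}(d,d/t).
$$

Let $x=\log\big(1+\frac td(e^{\ell/d}-1)\big)$, so that $\mathbb Ee^{xZ}=e^\ell$. Then $x\ge\ell/d$ and $x\ge\log(1+t\ell/d^2)$. If $d=t$, these give $d^2x\ge L/6\ge\Gamma/12$. If $d=b-1\ge b/2$, they give $d^2x\ge c\Gamma$. Hence $y\le C\alpha x\le x$, and Jensen's inequality yields

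$$
\log\int\frac{(d\bar Q)^2}{dP_0}\le\frac{y\ell}{x}\le C\alpha\ell .\tag{8}
$$

Let $\bar P=\mathbb E_JP_J$. Apply the inequality $\mathbb E_{\bar P}\xi\le\mathrm{KL}(\bar P\|\bar Q)+\log\mathbb E_{\bar Q}e^\xi$ to $\xi=\log(d\bar Q/dP_0)$. With convexity of the divergence, (7) and (8), we get

$$
\mathrm{KL}(\bar P\|P_0)\le2\,\mathrm{KL}(\bar P\|\bar Q)+\log\int\frac{(d\bar Q)^2}{dP_0}\le C\alpha\ell .
$$

The law $P_0$ does not depend on label $i$. So for small $\alpha$, the conditional mutual information is at most $\frac1{10}\log(2g)$. Lemma 6 with $\beta^\circ=\gamma$, together with (5), gives the lower bound $cM^2\min\{1,\Gamma/N\}$.

**Step 5: low noise.** Now let $M>\sigma$, $\rho\le1/2$ and $s\ge50\log(en)$. As in [18], we let unobserved active covariates act as noise.

Put $k=\lfloor s/2\rfloor$. Apply the result just proved in dimension $p-k$, with sparsity $s-k$, and with signal bound and noise level both equal to $M/4$. The new value of $\ell$ lies in $[\ell,\ell+\log2]$. So $L$ and $\Gamma$ lose at most a factor $2$, and $s+\ell$ does not increase.

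Enlarge each such model by $k$ independent standard normal covariates with coefficients $M/(2\sqrt k)$, and reset its noise level to $\sigma$. The enlarged model belongs to the required class.

Its data can be simulated from those of the smaller model. Draw the new covariates and their masks, and add their observed contribution to the response. If $k'$ of them are missing, also add independent Gaussian noise of variance

$$
\sigma^2+\frac{k'M^2}{4k}-\frac{M^2}{16}.
$$

This variance is nonnegative when $k'\ge k/4$. By Hoeffding's inequality, that condition fails for some observation with probability at most $ne^{-k/8}\le1/14$. An estimator for the enlarged model thus yields a randomised estimator for the smaller one. The lower bound follows with probability $1/7-1/14$. ∎

### 6.4 Proof of Theorem 3

By Lemmas 1 and 2, all entries of $\widehat\Sigma-\Sigma$ are at most $\epsilon$ in absolute value, except with probability $2p^2e^{-2x_0}\le(5p)^{-2}$. Condition on a first batch for which this holds.

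The vector $\Omega e_j$ is feasible, and every feasible $w_j$ satisfies $\|\Sigma w_j-e_j\|_\infty\le2\kappa\epsilon$. Hence $\|w_j-\Omega e_j\|_\infty\le2\kappa^2\epsilon$. It follows that $F=\Omega-\widehat\Omega$ is symmetric, vanishes wherever $\Omega$ does, and has entries bounded by

$$
\epsilon_1=4\kappa^2\epsilon\le C\sqrt{\log(ep)/N}.
$$

So $\|F\|_{\rm row}\le b\epsilon_1\le1/(2\kappa)$, and the eigenvalues of $\widehat\Omega$ lie in $[1/(2\kappa),2\kappa]$. By Lemma 1, the values $V_j$ and $V$ of Section 3.1 therefore meet the second moment condition of Lemma 2.

Write $F_j=Fe_j$. Since $e_j-\Sigma\widehat\omega_j=\Sigma F_j$, the $j$th statistic in $\mathsf T$ has, before clipping, the mean

$$
\beta_j^*-F_j^\top(\gamma-\Sigma v_j).\tag{9}
$$

For $v_j=0$, Lemma 3 and $\|\gamma\|\le\kappa M$ give

$$
\operatorname{rms}(\bar\beta-\beta^*)\le C\big(Mb\epsilon_1+\tau\sqrt{L/(n\rho)}\big).\tag{10}
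$$

Markov's inequality proves (a).

For (b), we have $\|z\|\le2\kappa M$ and $z-\gamma=\widehat\Omega^{-1}(\bar\beta-\beta^*+F\gamma)$. So $z-\gamma$ also obeys (10). Under either sample size condition, $b^2\epsilon_1^2\le Cb/\sqrt N$. Since $b^2\le C\Gamma$, we obtain

$$
\operatorname{rms}\big(F(z-\gamma)\big)\le C\sqrt{\mathcal E}.\tag{11}
$$

Let $Q=F\Sigma F$. Before clipping, the screening statistics have means $\widehat\Omega-\widehat\Omega\Sigma\widehat\Omega=F-Q$. We have $|Q_{jk}|\le\kappa b\epsilon_1^2\le\sqrt V$, so by Lemma 2 they are $(V,\Lambda)$-accurate for $F_{jk}$.

Put $\delta_j=\sum_{k\notin S_j}F_{jk}z_k$ and $v_j=\widehat\Omega z_{S_j}$. Apply Lemma 4 given the first two batches. As in (3),

$$
\mathbb E\|\delta\|^2+\mathbb E\sum_jc_jV_j\le C\mathcal E .\tag{12}
$$

Since $\Sigma v_j=(I-\Sigma F)z_{S_j}$, the mean (9) equals

$$
\beta_j^*+\big(F(z-\gamma)\big)_j-\delta_j-\zeta_j,\qquad\zeta_j=(Qz_{S_j})_j .
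$$

It remains to handle $\zeta$.

- If $N\ge Cb^3\log^2(ep)$, then
$$
|\zeta_j|\le\|F_j\|\,\kappa\,\|F\|\,\|z_{S_j}\|\le2\kappa^2b^{3/2}\epsilon_1^2\|v_j\|\le\sqrt{V_j}.
$$
Lemma 2 tolerates a shift of this size, so Lemma 3 applies with $h=F(z-\gamma)-\delta$.

- If $\|\Sigma\|_{\rm row}\le\kappa$, then $\|\zeta\|\le\|Q\|_{\rm row}\|z\|\le CMb^2\epsilon_1^2\le C\sqrt{\mathcal E}$. We apply Lemma 3 with $h=F(z-\gamma)-\delta-\zeta$.

In both cases Lemma 3 is applied given the first three batches. With (11) and (12), it gives $\operatorname{rms}(\widetilde\beta-\beta^*)\le C\sqrt{\mathcal E}$. Markov's inequality and the projection complete the proof. ∎

### 6.5 Proof of Theorem 4

**Upper bound.** For $r\ge s$ we have $V_{(r)}\log(er/s)\le\Psi_s(V)/s$. Also $\sum_{r\le s}V_{(r)}\le\Psi_s(V)$. Therefore

$$
\sum_{j\in J_0}x_jV_j\le2\Psi_s(V),\qquad\sum_je^{-2x_j}V_j\le e^{-2}\Psi_s(V)\Big(1+\sum_{r>s}\frac s{r^2}\Big)\le\Psi_s(V).
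$$

Subadditivity and $\|\beta\|\le M$ give $\Psi_s(V)\le2\kappa^2(n/n_t)(\tau^2A+M^2B)$. Now (2), with $\delta=0$, and (4) apply with $\tau^2A+M^2B$ in place of $\mathcal E$, since $A\ge1/n$. If $\Sigma$ is known, the term with $B$ does not arise.

**Lower bound.** We use one more lemma, proved in the Appendix.

**Lemma 7.** *For nonzero $u\in[0,\infty)^p$, there are at most $s$ disjoint nonempty sets $G_i\subseteq\operatorname{supp}(u)$ with $\sum_i\log(2|G_i|)\min_{j\in G_i}u_j\ge\Psi_s(u)/8$.*

Let $\alpha=1/80$ and fix $k\in\{0,\dots,p\}$. Put $u_j=1/(n\rho_{jk})$ for $j\in[p]\setminus\{k\}$, and $u_k=0$ if $k\ge1$. Take groups from Lemma 7, at sparsity $s$ if $k=0$ and at sparsity $s-1$ otherwise. With labels as in Lemma 6, let

$$
\vartheta=\sum_i\omega_ia_ie_{j_i},\qquad a_i^2\le\alpha\log(2|G_i|)\min_{j\in G_i}u_j .
$$

*First construction, $k=0$.* Choose the $a_i$ so that $\|\vartheta\|^2=\alpha\min\{M^2/\sigma^2,A/8\}$. Set $\Sigma=I$ and $\beta^*=\sigma\vartheta$.

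*Second construction, $k\ge1$.* Choose the $a_i$ so that $\|\vartheta\|^2=\alpha\min\{1,\Psi_{s-1}(u)/8\}$. Set

$$
\Sigma=I+\vartheta e_k^\top+e_k\vartheta^\top,\qquad\beta^*=\tfrac M8(e_k-\vartheta).
$$

Then $\Sigma\beta^*=\frac M8(1-\|\vartheta\|^2)e_k$ does not depend on the labels.

In both constructions, $\mathbb EY^2$ does not depend on the labels, and the covariance of $(Y/\sigma,X)$ is at least $I/2$. Changing label $i$ alters only the entries $(j,k)$ and $(k,j)$ with $j\in G_i$, and moves $\vartheta$ by at most $2|a_i|$. By Lemma 5, the resulting divergence is at most $8\alpha\log(2|G_i|)$. This also bounds the mutual information given the other labels.

Lemma 6 now gives the lower bounds $c\min\{M^2,\sigma^2A\}$ and $cM^2\min\{1,\Psi_{s-1}(u)\}$. Finally, $\Psi_s\le2\Psi_{s-1}$ and $1/(n\rho_{kk})\le1/(n\rho_{0k})\le A$. So $B\le A+2\Psi_{s-1}(u)$ for the index $k$ attaining $B$. Since $M\le\sigma$, the larger of the two lower bounds has the claimed order. ∎

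## Appendix: Proofs of the technical lemmas

**Proof of Lemma 1.** By Cauchy–Schwarz and Minkowski,

$$
\mathbb E[\langle X,u\rangle^2\langle X,v\rangle^2]\le\kappa^2\|u\|^2\|v\|^2,\qquad\mathbb E[\langle X,u\rangle^2Y^2]\le\kappa^2\tau^2\|u\|^2 .
$$

The first three claims follow by applying these given $R$ and then averaging over $R$.

For the last claim, let $\xi_j=R_j/\rho_j-1$. These variables are independent and centred, with variances at most $1/\rho$. Put $y_j=u_jX_j$ and $z_j=v_jX_j$, with sums $y$ and $z$. Then

$$
u^\top Wv=yz+\sum_j\xi_j(y_jz+yz_j-y_jz_j)+\sum_{j<k}\xi_j\xi_k(y_jz_k+y_kz_j).
$$

The summands are orthogonal. So the second moment is at most $\kappa^2\|u\|^2\|v\|^2(1+9/\rho+2/\rho^2)$. ∎

**Proof of Lemma 2.** Let $a=\sqrt{V/x}$, and let $\widehat\mu$ be the clipped mean. For every real $y$,

$$
\exp\big(\operatorname{sign}(y)\min\{|y|,1\}\big)\le1+y+y^2 .
$$

Apply this to $y=\pm\psi_i/(ma)$. By independence, $\mathbb E\exp(\pm(\widehat\mu-\mathbb E\psi)/a)\le e^x$. The variable $\xi=(|\widehat\mu-\mu|-4\sqrt{Vx})/a$ is at most $|\widehat\mu-\mathbb E\psi|/a-3x$, so $\mathbb Ee^\xi\le2e^{-2x}$. Both $\mathbf 1\{\xi>0\}$ and $\xi_+^2$ are at most $e^\xi$, and $a^2\le V$. ∎

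**Proof of Lemma 3.** The projection does not increase the distance to $\beta^*$. Soft thresholding is 1-Lipschitz, so removing $h$ from its argument changes the output by at most $\|h\|$.

Put $\xi_j=\widehat\mu_j-\beta_j^*-h_j$ and $\lambda_j=4\sqrt{V_jx_j}$. Thresholding $\beta_j^*+\xi_j$ leaves an error of at most

$$
2\lambda_j\mathbf 1\{j\in J_0\}+(|\xi_j|-\lambda_j)_+ .
$$

The vector of these errors has rms at most $8(\sum_{j\in J_0}V_jx_j)^{1/2}+(2\sum_jV_je^{-2x_j})^{1/2}$. Conclude by Cauchy–Schwarz, as $64+2\le81$. ∎

**Proof of Lemma 5.** The Gaussian divergence is the Bregman divergence of $-\frac12\log\det$. At a matrix $\mathsf C\succeq I/2$, the second derivative of this function in direction $\Delta$ is

$$
\tfrac12\operatorname{tr}(\mathsf C^{-1}\Delta\mathsf C^{-1}\Delta)\le2\sum_{j,k}\Delta_{jk}^2 .
$$

By Taylor's formula, the divergence is at most the squared Frobenius distance. Apply this to the observed principal submatrices, average over the mask, and sum over the observations. ∎

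**Proof of Lemma 6.** Every decoder of label $i$ errs with probability at least $1/4$. For $|G_i|\ge2$, Fano's inequality gives at least $1-\frac1{10}-\frac12$. For $|G_i|=1$, it shows that the binary entropy of the error probability is at least $0.9$ bits, which exceeds the entropy of $1/4$.

Decode label $i$ as the point among $\{\pm a_ie_j:j\in G_i\}$ nearest to $(\widehat\beta-\beta^\circ)_{G_i}$. These points are at least $\sqrt2|a_i|$ apart. Let $Z$ be the sum of $a_i^2$ over the wrongly decoded groups. Then $\|\widehat\beta-\beta^\circ-\theta\|^2\ge Z/2$.

Since $Z\le\|\theta\|^2$ and $\mathbb EZ\ge\|\theta\|^2/4$, we have $\mathbb P(Z\ge\|\theta\|^2/8)\ge1/7$. On that event, $\|\widehat\beta-\beta^*\|\ge\|\theta\|/4-\|\theta\|/8$. ∎

**Proof of Lemma 7.** Let $\Psi'$ be the larger of $\sum_{i\le s}u_{(i)}$ and $\max_{r\ge s}su_{(r)}\log(er/s)$. For $r\ge s$,

$$
\frac{s\log(er/s)}r\sum_{i\le r}u_{(i)}\le\Psi'+\frac{\Psi'}r\sum_{s<i\le r}\frac{\log(er/s)}{\log(ei/s)}\le\Psi'+\frac{\Psi'}r\sum_{i\le r}\Big(1+\log\frac ri\Big)\le3\Psi' .
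$$

So $\Psi_s(u)\le3\Psi'$.

If the first quantity attains $\Psi'$, take as singletons the positive entries among the $s$ largest. The sum in the lemma is then $\Psi'\log2$.

Otherwise, take the maximising $r$ and form $s$ groups of size $g=\lfloor r/s\rfloor$ from the $r$ largest entries. Since $\log(er/s)\le1+\log(2g)\le2.5\log(2g)$, the sum is at least $\Psi'/2.5\ge\Psi_s(u)/8$. ∎
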